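# On Noisy Decision Trees for First-Order Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of deciding a fixed first-order property of a graph on $v$ vertices, when each edge query is answered incorrectly with a fixed probability and the output must be right with probability $2/3$. The worst-case cost of a quantifier prefix is $O(v^2)$, $\Theta(v^2\log\log v)$ or $\Theta(v^2\log v)$. We determine which for every prefix, and extend the result to relations of higher arity. For a fixed 2-connected graph $H$, deciding whether every vertex lies in a copy of $H$ costs $\Theta(v^2\log\log v)$ if $H$ is a triangle and $\Theta(v^2\log v)$ otherwise. We also obtain monotone depth-three formulas of polynomial size on $n$ bits that need $\Omega(n\log n)$ noisy queries.

## 1 Introduction

This paper asks how the logical form of a property governs the cost of deciding it from unreliable data. We work with noisy Boolean decision trees.

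Such a tree queries the $n$ input bits adaptively. Each answer is independently correct with probability $p$, where $1/2<p<1$ is fixed. We write $N(f)$ for the least depth of a tree that outputs $f$ with probability at least $2/3$ on every input. Majority voting recovers the whole input, so $N(f)=O(n\log n)$.

In 1990, Feige, Peleg, Raghavan and Upfal [3] proved that parity and majority need the logarithmic factor, while OR does not. In 1994, Kenyon and King [6] proved that $N(f)=O(n\log(k+1))$ if $f$ has a DNF or a CNF of width $k$. Their example is that $O(v^2)$ queries decide whether a graph on $v$ vertices has a triangle. The same bound follows for every existential first-order sentence.

What happens when the quantifiers of that example are changed? The three simplest versions have three different costs.

| Property | Prefix | Noisy queries |
|---|---|---|
| There is a triangle | $\exists\exists\exists$ | $\Theta(v^2)$ [6] |
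| Every vertex lies in a triangle | $\forall\exists\exists$ | $\Theta(v^2\log\log v)$ |
| Every edge lies in a triangle | $\forall\forall\exists$ | $\Theta(v^2\log v)$ |

We settle the question for all prefixes. The input is a structure on $v$ elements, and a query asks whether a given tuple belongs to a given relation. Constants may depend on $p$ and on the sentence.

**Theorem 1** *Fix $r\ge2$ and a quantifier prefix $\pi$. Consider the prenex sentences with prefix $\pi$ over finite relational vocabularies of arity at most $r$.*

1. *If $\pi$ has no alternation, or has length at most $r$, then every such sentence has $N=O(v^r)$.*
2. *If $\pi$ is $\forall\exists^r$ or $\exists\forall^r$, then every such sentence has $N=O(v^r\log\log v)$, and some such sentence has $N=\Theta(v^r\log\log v)$.*
3. *For every other $\pi$, some such sentence has $N=\Theta(v^r\log v)$, the largest order possible.*

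*For $r=2$, the same statements hold for sentences about simple undirected graphs.*

The hard sentences for graphs express familiar properties. Among 2-connected graphs, the triangle is the only one that gives the intermediate cost.

**Theorem 2** *Let $H$ be a fixed 2-connected graph. The property that every vertex lies in a copy of $H$, not necessarily induced, has $N=\Theta(v^2\log\log v)$ if $H=K_3$, and $N=\Theta(v^2\log v)$ otherwise. The properties "the diameter is at most 2", "the radius is at most 2" and "every edge lies in a triangle" have $N=\Theta(v^2\log v)$.*

The basic hard function says that a Boolean matrix product has no zero entry. For $A,B\in\{0,1\}^{D\times s}$, let
$$\mathrm{ALL}_{D,s}(A,B)=\bigwedge_{a,b\le D}\ \bigvee_{z\le s}(A_{az}\wedge B_{bz}).$$
This is a monotone depth-three formula with $n=2Ds$ variables and $nD$ leaves.

**Theorem 3** *If $D$ is sufficiently large and $s\ge D^4$, then $N(\mathrm{ALL}_{D,s})=\Omega(n\log D)$. For $s=D^4$, the cost is $\Theta(n\log n)$.*

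Thus a conjunction of polynomially many 2-DNFs can be as hard as parity, although each of them has linear cost by [6]. In his work on noisy broadcasts and decision trees, Newman [9] obtained linear bounds for constant-depth formulas of linear size. Letting $D$ grow slowly in Theorem 3 shows that no superlinear size bound guarantees $N(f)=O(n)$.

In 2025, Gu, Li and Xu [4] proved that connectivity needs $\Omega(v^2\log v)$ queries. In 2026 they gave a general lower bound [5] that recovers the known bounds for symmetric functions, random functions and connectivity. It is based on pairs of inputs differing in one bit, and never exceeds $O(\sigma\log\sigma)$ for a function of sensitivity $\sigma$. It therefore cannot give Theorem 3, since $\mathrm{ALL}_{D,D^4}$ has certificates of size $O(n^{4/5})$. To our knowledge, the best previous lower bound for a function in $\mathrm{AC}^0$ was $\Omega(n\log\log n)$, for polylogarithmic thresholds [3].

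From [3, 4] we borrow the idea of separating the first few queries to a variable from the later ones. We apply it to hidden sets of several variables, where many requirements share each variable. Classification by quantifier prefix is an old theme in logic; Alon, Fischer, Krivelevich and Szegedy [1] pursued it for property testing.

## 2 Definitions and the Algorithm

### 2.1 Definitions

A sentence with prefix $Q_1\cdots Q_\ell$ has the form $Q_1x_1\cdots Q_\ell x_\ell\,\varphi$, where $\varphi$ is quantifier-free, may use equality, and need not mention every variable. For each $v$ it defines a Boolean function. There is one input bit for each relation and tuple, or, for graphs, for each pair of vertices. Negation exchanges $\forall$ with $\exists$ and preserves $N$, so we may assume that the prefix ends in $\exists$.

Our algorithms toss coins, and our lower bounds allow coins. The coins can be removed as in [8]. First reduce the error to $1/10$. By Hoeffding's inequality and a union bound over inputs, some uniform mixture of $2^t=O(n)$ coin-free trees has error at most $1/5$. Select one of them using $t$ nearly unbiased bits, each the parity of $O(\log n)$ answers about a fixed variable. This adds $O(\log^2n)$ queries.

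### 2.2 Notations

Fix a sentence $\forall x\exists y_1\cdots\exists y_r\,\varphi$ of arity at most $r$, and let $v$ be large. Let $k=O(1)$ bound the number of input bits on a set of $r+1$ elements. Put $\varepsilon=1/\log^2v$.

A *witness for $x$* is a set of at most $r+1$ elements containing $x$, together with values for all input bits on that set, such that these values make $\varphi(x,\bar y)$ true for some $\bar y$ from the set. The sentence holds if and only if every $x$ has a witness that agrees with the input.

A *cell* is a set of at most $r$ elements together with values for all input bits on it. There are $n'=O(v^r)$ cells. We put $u_i=1$ if cell $i$ agrees with the input, and $u_i=0$ otherwise. Deleting $x$, and the bits involving $x$, from a witness for $x$ leaves a cell.

For the moment we also allow *careful queries*, which always return the true value and cost $\log v$ each. They are removed in Section 3.2. We use two operations on a cell $i$.

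* To *evaluate* $u_i$, query the bits of the cell carefully.
* To *test* $u_i$, estimate each bit of the cell by a fresh majority vote with error at most $\varepsilon/k$. If the estimates agree with the cell, evaluate $u_i$ and return its value. Otherwise return 0.

If $u_i=0$, the test returns 0, and it makes careful queries with probability at most $\varepsilon$. If $u_i=1$, it returns 0 with a known probability $\varepsilon_i\le\varepsilon$.

### 2.3 Algorithm

One noisy pass finds witnesses for nearly all elements. So few elements remain that we can afford to learn every bit involving them. Each of them then imposes a single clause on the variables $u_i$.

**Step 1.** Estimate every input bit with error at most $\varepsilon$. While some unsettled element $x$ has a witness agreeing with the estimates, query the bits of that witness carefully and update their estimates. If the witness still agrees, declare $x$ *settled*.

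**Step 2.** Let $U$ be the set of unsettled elements. If $|U|>100k\varepsilon v$, reject. Otherwise, query carefully all bits involving an element of $U$.

**Step 3.** For each $x\in U$, take the witnesses for $x$ that agree with the input on the bits involving $x$. Form the clause $\bigvee u_i$ over the cells that these witnesses leave. Use Lemma 1 below to decide whether all these clauses are true, and answer accordingly.

## 3 Correctness

We first give the procedure for Step 3. We then bound the error and cost of the algorithm, and treat the linear cases of Theorem 1.

### 3.1 Searching the clauses

**Lemma 1** *Let $F$ be a monotone CNF with at most $M\ge1$ clauses in $u_1,\dots,u_{n'}$. There is a randomized procedure that computes $F$ with error at most $3/100$ on every input, within the following limits. Each variable is tested at most once, at most $M$ tests return 1, and $O(\varepsilon n'\log(2M))$ further evaluations are made.*

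**Proof:** There are finitely many deterministic procedures within these limits. By the minimax principle [10], it suffices to give one with error at most $3/100$ for each distribution of $u$. Fix the distribution, and put $L=2\ln(100M)$. Call a clause *open* if no test or evaluation of one of its variables has returned 1.

First go through the variables in order. If $u_i$ occurs in an open clause, record
$$\theta_i=\Pr\{u_i=1\mid\text{all answers so far}\}$$
and test $u_i$.

After this pass, let $\lambda_i$ denote the current conditional probability that $u_i=1$. While some variable of an open clause has $\lambda_i>\theta_i/(100L)$, evaluate it. Finally, accept if and only if no clause is open. On histories of probability zero, stop and reject.

Each variable is evaluated at most once. Each test that returns 1 closes a clause, so there are at most $M$ such tests.

*Claim: With probability at least $99/100$, every clause $C$ that is open after the pass has $\sum_{i\in C}\theta_i\le L$.*

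*Proof:* Given the past, the test of $u_i$ returns 0 with probability $1-(1-\varepsilon_i)\theta_i\le e^{-\theta_i/2}$. Hence
$$\prod_{i\in C,\ i\text{ tested}}e^{\theta_i/2}\,\mathbf 1\{\text{the test of }u_i\text{ returns }0\}$$
has expectation at most 1. If $C$ stays open, all its variables were tested and returned 0. So $C$ violates the claim with probability at most $e^{-L/2}=1/(100M)$. •

*Claim: Each variable is evaluated after the pass with probability at most $100L\varepsilon$.*

*Proof:* Let $Y_i=1/\theta_i$ if $u_i=1$ and its test was made and returned 0. Otherwise let $Y_i=0$. Conditioning on the history before the test gives $E(Y_i)\le\varepsilon$. At any history where the procedure decides to evaluate $u_i$, the conditional expectation of $Y_i$ is $\lambda_i/\theta_i>1/(100L)$. These histories are disjoint events, and the claim follows. •

We may therefore cut the procedure off after $10^4L\varepsilon n'$ evaluations, adding at most $1/100$ to the error. Acceptance is always correct. On rejection, let $C$ be the first open clause. If the bound of the first claim holds, then $C$ is true with conditional probability at most $\sum_{i\in C}\lambda_i\le1/100$. The total error is at most $3/100$. •

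### 3.2 Error and cost

Settled elements have witnesses that agree with the input. Suppose the sentence holds, and fix such a witness for each $x$. Then $x$ becomes settled unless a bit of this witness was misestimated at the start. Hence $E|U|\le k\varepsilon v$, and Step 2 rejects wrongly with probability at most $1/100$.

If Step 3 is reached, its CNF is true exactly when the sentence is. So the error is at most $4/100$.

The majority votes cost $O(v^r\log(1/\varepsilon))=O(v^r\log\log v)$. The careful queries fall into four classes.

* In Step 1, each iteration settles an element or corrects an estimate. This gives $O(v+\varepsilon v^r)$ careful queries in expectation.
* Step 2 makes $O(\varepsilon v\cdot v^{r-1})$.
* The tests of Step 3 make at most $k(v+\varepsilon n')$ in expectation, taking $M=v$.
* The further evaluations of Step 3 make $O(\varepsilon v^r\log v)$.

Since $r\ge2$, their total expected cost is $O(v^r)$ on every input.

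Now stop the algorithm at 100 times the bound on its expected cost. Replace each careful query by a majority of $O(\log v)$ noisy ones. Each of these two changes adds at most $1/100$ to the error. This proves the upper bound in Theorem 1(2), and with it the upper bound for $K_3$ in Theorem 2.

### 3.3 The linear cases

A sentence without alternation has a DNF or CNF of constant width, so [6] applies.

For short prefixes we iterate the composition argument of [6, Section 5]. By induction, a subformula with $j$ quantifiers and fixed free variables can be evaluated with error $1/3$ and cost $O(v^j)$. The induction step computes an OR of $v$ values with $O(v)$ calls to bounded-error subroutines, and AND is dual.

For this we use a tournament in the manner of [3]. In round $t$, pair up the candidates, giving a bye if necessary. Estimate the first member of each pair with error $2^{-t}/10$, using $O(t)$ calls. Advance it if it appears true, and advance the other member if not. Following one true candidate from round to round shows that, if one exists, the winner is true with probability at least $9/10$. Finally estimate the winner with error $1/10$. The number of calls is $\sum_{t\le\lceil\log_2v\rceil}O(t)\lceil v/2^t\rceil=O(v)$. This proves Theorem 1(1).

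## 4 Lower Bounds on the Number of Queries

The *advantage* of an algorithm on two input distributions is the absolute difference of its acceptance probabilities. Call $f$ *$(Q,\eta)$-hard* if there are distributions $\mu_0$ on $f^{-1}(0)$ and $\mu_1$ on $f^{-1}(1)$ on which every algorithm of cost at most $Q$ has advantage at most $\eta$.

A family of functions is *hard at $Q$* if, for every $\eta>0$, there is $c>0$ such that its sufficiently large members are $(cQ,\eta)$-hard. This implies $N=\Omega(Q)$. A function inherits hardness from its restrictions. It is also enough that $\mu_b$ lie in $f^{-1}(b)$ with probability $1-o(1)$, since conditioning on this changes the advantage by $o(1)$.

### 4.1 Hiding blocks

A *block system* on $n$ variables has $m$ *items*. Item $j$ has $s$ pairwise disjoint *blocks*, each consisting of $\Delta$ variables. Their union is the *region* $R_j$. We assume that each variable lies in at most $D$ regions.

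To *place* an item, choose one of its blocks uniformly and independently, and set the variables of that block to 1. All other variables are 0. We consider two experiments.

**(a)** In $X^1$ all items are placed. In $X^0$ one uniformly random item is left out and the rest are placed.

**(b)** The items are partitioned into groups of size $D$. In $X^0$ an independent uniformly random item of each group is left out and the rest are placed. The input $X^1$ is formed in the same way, except that one uniformly random group is placed in full.

**Lemma 2** *For all $\Delta$, $K$ and $\eta>0$ there are $c>0$ and $D_0$ with the following property. If*
$$D_0\le D\le m,\qquad D^2\le s,\qquad nD\le Kms,$$
*then, in either experiment, every algorithm of cost at most $cn\log D$ has advantage at most $\eta$ on $X^0$ and $X^1$.*

The noise makes many placed items look absent. An algorithm must search their regions to tell them from an absent item, and together these regions are too large.

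**Proof:** We may assume that the algorithm tosses no coins and that $D\ge\Delta$. Regard (a) as having a single group. Choose independently a block $B_j$ for every item, a left-out item in every group, and a group $G$. Let $j^*$ be the left-out item of $G$, with block $B^*$ and region $R^*$. Identifying inputs with sets, we have $X^1=X^0\cup B^*$.

For any fixed block $B$ of an item $j$,
$$\sum_{j'\ne j}\Pr\{B_{j'}\cap B\ne\emptyset\}\le\sum_{j'}\frac{|B\cap R_{j'}|}{s}\le\frac{\Delta D}{s}\le\frac\Delta D.\tag{1}$$

We run the algorithm on both inputs with the same noise. Let $\rho=(2p-1)/p$. Take independent bits $\alpha_{i,t}$ of mean $\rho$ and $\beta_{i,t}$ of mean $1-p$. On input $X$, answer the $t$-th query to variable $i$ by
$$(X_i\wedge\alpha_{i,t})\vee\beta_{i,t}.$$
This answer is correct with probability $p$ for either value of $X_i$.

Let $T$ be the largest integer such that
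$$\gamma:=(1-\rho)^{\Delta T}\ge D^{-1/2}.$$
A variable is *probed* when it is queried for the $(T+1)$-st time. Since $T+1=\Omega(\log D)$, a run probes at most $\delta n$ variables, where $\delta=O(c)$.

Call item $j$ *quiet* if $\alpha_{i,t}=0$ for all $i\in B_j$ and $t\le T$. Given the blocks, this has probability $\gamma$, and the events for disjoint blocks are independent. So the indicators for $j$ and $j'$ have covariance at most $\gamma\Pr\{B_j\cap B_{j'}\ne\emptyset\}$. By (1), the number $Z$ of quiet items in a fixed set of $\ell$ items satisfies
$$E(Z)=\gamma\ell,\qquad\mathrm{Var}(Z)\le2\gamma\ell.\tag{2}$$

Let $P$ be the law of all these choices, and let $P'$ be $P$ conditioned on $j^*$ being quiet.

*Claim: The acceptance probabilities on $X^1$ under $P$ and $P'$ differ by at most $D^{-1/4}$.*

*Proof:* The run on $X^1$ is determined by the choices other than that of $j^*$ within $G$. Given these choices, $j^*$ is uniform in $G$ under $P$. So their law under $P'$ has density $Z_G/(\gamma|G|)$ with respect to $P$, where $Z_G$ counts the quiet items of $G$. By (2), the total variation distance is at most $\frac12\sqrt{2/(\gamma|G|)}\le D^{-1/4}$. •

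Let $\mathcal C$ be the event that $B^*$ meets $X^0$. By (1), $P(\mathcal C)\le\Delta/D$.

*Claim: Let $\mathcal E$ be an event determined by the blocks, the left-out items, $G$, and the run on $X^0$. Then $|P'(\mathcal E)-P(\mathcal E)|\le\Delta/D$.*

*Proof:* Outside $\mathcal C$, the run on $X^0$ does not use the bits $\alpha_{i,t}$ with $i\in B^*$. Given the listed data, $j^*$ is then quiet with probability exactly $\gamma$. Thus $P'(\mathcal E\setminus\mathcal C)=P(\mathcal E\setminus\mathcal C)$. Taking $\mathcal E$ to be the whole space also gives $P'(\mathcal C)=P(\mathcal C)$, and the claim follows. •

It remains to compare the two runs under $P'$. They make the same queries up to and including the first probe of a variable of $B^*$. If there is no such probe, they agree to the end. Put $\xi=\eta/3$, and let $\mathcal H$ be the event that this common part probes more than $\xi s$ variables of $R^*$.

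Suppose the outputs differ and $\mathcal H$ fails. Then $B^*$ contains one of the first $\lfloor\xi s\rfloor$ variables of $R^*$ probed in the run on $X^0$. Under $P$, given $j^*$ and that run, $B^*$ is uniform among $s$ disjoint blocks. So this event has $P$-probability at most $\xi$, and $P'$-probability at most $\xi+\Delta/D$.

*Claim: $P'(\mathcal H)\le K\sqrt{3\delta}/\xi+\Delta/D$.*

*Proof:* In experiment (a), let $S$ be the set probed in the run on $X^1$. Let $d_i$ count the quiet items whose region contains $i$. By (2),
$$E(d_i^2)\le(\gamma D)^2+2\gamma D\le3(\gamma D)^2.$$
Under $P$, the item $j^*$ is independent of $S$ and of the set of quiet items. By Cauchy–Schwarz,
$$E_{P'}|S\cap R^*|=\frac1{\gamma m}E_P\sum_{i\in S}d_i\le\frac{\sqrt{\delta n\cdot3n(\gamma D)^2}}{\gamma m}\le K\sqrt{3\delta}\,s.$$
Markov's inequality gives the claim.

In experiment (b), let $S$ be the set probed in the run on $X^0$. Let $d_i$ count the left-out items whose region contains $i$. This is a sum of independent indicators with total mean at most 1, so $E(d_i^2)\le2$. Under $P$, the group $G$ is independent of $S$ and of the left-out items. Hence
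$$E_P|S\cap R^*|=\frac DmE_P\sum_{i\in S}d_i\le\frac Dm\sqrt{\delta n\cdot2n}\le K\sqrt{2\delta}\,s.$$
Apply Markov's inequality, and pass to $P'$ by the preceding claim. •

Altogether, the advantage is at most
$$D^{-1/4}+3\Delta/D+\xi+K\sqrt{3\delta}/\xi.$$
This is at most $\eta$ when $c$ is small and $D_0$ is large. •

### 4.2 Matrix products

Along with $\mathrm{ALL}_{D,s}$ we use
$$\mathrm{ROW}_{D,s}(A,B)=\bigvee_{a\le D}\ \bigwedge_{b\le D}\ \bigvee_{z\le s}(A_{az}\wedge B_{bz}).$$

**Lemma 3** *As $D\to\infty$ with $s\ge D^4$, both $\mathrm{ALL}_{D,s}$ and $\mathrm{ROW}_{D,s}$ are hard at $Ds\log D$.*

**Proof:** The items are the pairs $(a,b)$, with blocks $\{A_{az},B_{bz}\}$ for $z\le s$. Lemma 2 applies with $\Delta=K=2$. Use experiment (a) for ALL. Use experiment (b) for ROW, with one group for each $a$.

In both cases $X^1$ is a 1-input. In $X^0$, the product entry of a left-out item $(a,b)$ is 1 only if two items $(a,b')$ and $(a',b)$ chose the same $z$. This has probability at most $D^2/s$. At most $D$ items are left out, so $X^0$ is a 0-input with probability at least $1-1/D$. •

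This proves Theorem 3. To combine copies we use the standard random embedding argument (compare [2]).

**Lemma 4** *If $f$ is $(Q,\eta)$-hard, then the AND and the OR of $\ell$ copies of $f$ on disjoint variables are $(\eta\ell Q,2\eta)$-hard.*

**Proof:** For AND, compare $\mu_1^\ell$ with the distribution in which one random copy is drawn from $\mu_0$ instead. Suppose an algorithm of cost at most $\eta\ell Q$ has advantage above $2\eta$. Complementing its output if necessary, assume that it accepts $\mu_1^\ell$ more often.

Given an input for $f$, put it in a random position and draw the other copies from $\mu_1$. Simulate the algorithm, rejecting if it tries to make more than $Q$ queries to the given input. Under $\mu_1$ the position is independent of the uninterrupted run, so this happens with probability at most $\eta$. Under $\mu_0$ the interruption can only lower the acceptance probability. The advantage on $f$ exceeds $\eta$, a contradiction. The case of OR is dual. •

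### 4.3 Graph properties

We now prove the lower bounds of Theorem 2. In each case we declare some pairs to be variables and fix some edges. All other pairs are non-edges.

Cases 1–4 share a layout. Let $D=\lfloor v^{1/5}\rfloor$ and $\ell=\lfloor v/(4D)\rfloor$. Take disjoint sets $A_1,\dots,A_\ell$ and $B_1,\dots,B_\ell$ of $D$ vertices each, with unions $A$ and $B$. Each case uses $o(v)$ auxiliary vertices, and the remaining $\Theta(v)$ vertices form a set $W$.

The variables are the pairs between $A\cup B$ and $W$. They form $\ell$ pairs of $D\times|W|$ matrices. By Lemmas 3 and 4, the AND of the $\ell$ copies of ALL is hard at $v^2\log v$, and so is the OR of the $\ell$ copies of ROW.

In Cases 1–3 there are adjacent vertices $g_1,g_2$, with $g_1$ joined to $A\cup W$ and $g_2$ joined to $B\cup W$.

**Case 1: Diameter at most 2.** Join $A_i$ to $B_j$ for all $i\ne j$. Only pairs in some $A_i\times B_i$ can be at distance more than 2, and their common neighbours lie in $W$. The property is the AND of the copies of ALL.

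**Case 2: Radius at most 2.** To the graph of Case 1, add $g_3$ joined to $A$, and $g_4$ joined only to $g_3$. A vertex within distance 2 of $g_4$ lies in $A\cup\{g_3,g_4\}$. Both $g_3$ and $g_4$ are at distance more than 2 from $g_2$. A vertex of $A_i$ is within distance 2 of all vertices exactly when it shares a neighbour in $W$ with every vertex of $B_i$. The property is the OR of the copies of ROW.

**Case 3: Every edge lies in a triangle.** Join $A_i$ to $B_i$ for each $i$. Add a vertex joined to $A\cup\{g_1\}$ and a vertex joined to $B\cup\{g_2\}$. Every edge outside the sets $A_i\times B_i$ lies in a triangle through $g_1$ or $g_2$. An edge in $A_i\times B_i$ can be completed only through $W$. The property is again the AND of the copies of ALL.

**Case 4: $H=K_h$ with $h\ge4$.** Join $A_i$ to $B_i$ for each $i$, and add a triangle joined to all of $A\cup B\cup W$. For $a,b\le D$, add a vertex $x_{ab}$ joined to $W$, to the $a$-th vertex of every $A_i$, and to the $b$-th vertex of every $B_i$.

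All vertices other than the $x_{ab}$ lie in a $K_4$. The vertex $x_{ab}$ does so exactly when, for some $i$, its neighbours in $A_i$ and $B_i$ have a common neighbour in $W$. For $h=4$ the property is therefore $\mathrm{ALL}_{D,\ell|W|}$, which is hard at $v^2\log v$. For larger $h$, add $h-4$ vertices adjacent to all other vertices.

**Case 5: $H=K_3$.** We encode a threshold function. Let $m=\lfloor\sqrt{\log v}\rfloor$, and take $m^3$ disjoint classes of $\lfloor v/(4m^3)\rfloor$ vertices. For each set $S$ of $m-1$ classes take a vertex $x_S$. There are at most $m^{3m}=v^{o(1)}$ of these. Take two more vertices $g_1,g_2$, and let $W$ be the rest.

Join $x_S$ to $W$ and to all classes outside $S$. Join $g_1$ and $g_2$ to each other, to $W$, and to all classes. The variables are the $n=\Theta(v^2)$ pairs between the classes and $W$. Now $x_S$ lies in a triangle exactly when a class outside $S$ has an edge to $W$. So the property holds exactly when at least $m$ classes have an edge to $W$.

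Use experiment (a) with $m$ items, each having all $n$ singletons as blocks. Here $D=m$, $s=n$ and $\Delta=K=1$. The input $X^0$ never has the property. The input $X^1$ has it unless two items fall in the same class, which has probability at most $1/m$. Lemma 2 gives $N=\Omega(n\log m)=\Omega(v^2\log\log v)$.

**Case 6: $H$ is 2-connected and not complete.** We plant partial copies of $H$ along a sparse random hypergraph, a device familiar from [7]. Let $H$ have $h$ vertices. Fix two non-adjacent vertices $x,t$ of $H$, and let $\Delta$ be the degree of $t$. Put
$$w=\lfloor v/(2h^2)\rfloor,\qquad d=\lfloor w^{1/(2h)}\rfloor.$$
For each vertex $u$ of $H$, take a part $V_u$ of $w$ vertices. To every vertex of a part other than $V_x$, attach a private copy of $H$ using $h-1$ new vertices. Let the unused vertices form a separate clique. Only vertices of $V_x$ can now fail to lie in a copy of $H$.

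Give each $j\in V_x$ a list of $d$ *frames*. A frame $e$ of $j$ has a vertex $e_u\in V_u$ for each $u\ne t$, with $e_x=j$. For $u\ne x,t$, the $d$ vertices $e_u$ in the frames of $j$ form a uniformly random sequence of distinct vertices, independently for all $j$ and $u$. Fix the edges of $H-t$ on every frame.

The variables are the $n=\Delta w^2$ pairs between $V_t$ and the parts $V_u$ with $u$ adjacent to $t$. The items are the $m=w$ vertices of $V_x$. Item $j$ has the block
$$\{\{e_u,\tau\}:u\text{ adjacent to }t\}$$
for each of its frames $e$ and each $\tau\in V_t$. These $s=dw$ blocks are disjoint, because $x$ is not adjacent to $t$.

By Chernoff's bound, with probability $1-o(1)$ every vertex lies in at most $D=2d$ frames. Lemma 2 then applies to experiment (a) with $K=2\Delta$. Placing $j$ completes a copy of $H$ through $j$, so $X^1$ has the property.

*Claim: With probability $1-o(1)$ over the frames and the experiment, the left-out item $j^*$ lies in no copy of $H$ in $X^0$.*

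*Proof:* Extend every frame $e$ by an independent uniform vertex $e_t\in V_t$. We may place an item by selecting one of its frames uniformly and adding the edges of $H$ at $e_t$. Each edge between the parts is then contributed by some frame.

Suppose $j^*$ lies in a copy of $H$. Being 2-connected, this copy stays within the parts. Assign each of its edges to a frame that contributes it. An edge at $j^*$ is assigned to a frame $e$ of $j^*$. Some other edge is not assigned to $e$, since $e$ contributes edges on only $h-1$ vertices.

By 2-connectivity, these two edges lie on a common cycle of the copy. That cycle contains a path, with at most $h-1$ edges and none assigned to $e$, between two distinct vertices of $e$. Hence $e$ lies on a cycle in the incidence graph of vertices and extended frames. It passes through distinct frames $e=e^1,\dots,e^\ell$, with $2\le\ell\le h$, and distinct vertices $y_i\in e^i\cap e^{i+1}$, with indices taken cyclically.

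Fix $\ell$ and the parts containing the $y_i$; there are $O(1)$ choices. Consecutive $y_i$ lie in different parts, so the number $a$ of them outside $V_x$ is at least 1. Cutting the cycle at these $a$ vertices leaves $a$ arcs. The frames of an arc belong to one item, and for the arc of $e^1$ this item is $j^*$. So there are at most $w^{a-1}d^\ell$ ways to name the frames.

The $a$ required coincidences involve $2a$ distinct frame coordinates. Each coordinate, given all the others, takes a prescribed value with probability at most $1/(w-d)$. The probability that such a cycle exists is therefore $O(d^h/w)=o(1)$. •

We may thus fix frames for which Lemma 2 applies and $X^0$ lacks the property with probability $1-o(1)$. This gives $N=\Omega(n\log D)=\Omega(v^2\log v)$, and completes the proof of Theorem 2.

### 4.4 All prefixes

For graphs, the lower bound in Theorem 1(2) is Case 5. For general $r$, use
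$$\forall x\exists y_1\cdots\exists y_r\ \big(R(x,y_1)\wedge A(y_1,\dots,y_r)\big).$$
Take the classes of Case 5. Fix $R$ so that each $R(x,\cdot)$ is the union of the classes outside some $S$, with every $S$ occurring. The variables are the $\Theta(v^r)$ bits of $A$ whose first coordinate lies in a class. The argument of Case 5 gives $\Omega(v^r\log\log v)$.

Now let $\pi$ be as in Theorem 1(3), ending in $\exists$. Write $\pi=\pi_0\forall\exists^j$ with $j\ge1$. If $\pi_0$ is empty, then $j\ge r+1$. Otherwise, keep the last letter of $\pi_0$, the $\forall$ after it and the final $\exists$, and delete other letters until $r+1$ remain. Thus $\pi$ has a subsequence of one of the forms
$$\forall\exists^{r+1}\qquad\text{or}\qquad\pi_1\,Q\,\forall\,\exists^{i},\quad i\ge1,\quad|\pi_1|=r-1-i,$$
where $Q$ is a quantifier. Since unused quantifiers may be inserted freely, it suffices to treat these prefixes.

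For $r=2$ they are $\forall\exists\exists\exists$, $\forall\forall\exists$ and $\exists\forall\exists$. These express "every vertex lies in a $K_4$", "diameter at most 2" and "radius at most 2", which settles the case of graphs.

For general $r$, let $D=\lfloor v^{1/5}\rfloor$ and form $\ell=\lfloor v/D\rfloor$ disjoint ordered classes of $D$ elements. Fix a binary relation $P(a,b)$ to say that $a$ and $b$ lie in a common class.

For the first form, use
$$\forall x\exists a\exists b\exists\bar z\ \big(P(a,b)\wedge R(x,a)\wedge R'(x,b)\wedge A(a,\bar z)\wedge B(b,\bar z)\big),$$
where $\bar z$ has length $r-1$. Assign to each $x$ a pair of positions in $\{1,\dots,D\}^2$, using every pair. Let $R(x,\cdot)$ and $R'(x,\cdot)$ select the elements at these two positions in every class. The sentence becomes $\mathrm{ALL}_{D,\ell v^{r-1}}$, which is hard at $v^r\log v$.

For the second form, let $\pi_1$ quantify a tuple $\bar c$, let $\bar z$ have length $i$, and use
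$$\pi_1\bar c\ Qa\,\forall b\,\exists\bar z\ \big(P(a,b)\rightarrow(A(\bar c,a,\bar z)\wedge B(\bar c,b,\bar z))\big).$$
Both $A$ and $B$ have arity $r$. If $Q=\forall$, elements $a$ outside the classes have no effect. If $Q=\exists$, remove their effect by setting $P(a,a)$ true and $A(\cdot,a,\cdot)$ false.

For each $\bar c$ we obtain the AND of $\ell$ copies of $\mathrm{ALL}_{D,v^i}$, or the OR of $\ell$ copies of $\mathrm{ROW}_{D,v^i}$. This is hard at $v^{i+1}\log v$ by Lemmas 3 and 4. Different tuples $\bar c$ use disjoint variables. Applying Lemma 4 once for each of the $r-1-i$ quantifiers of $\pi_1$ gives hardness at $v^r\log v$. This completes the proof of Theorem 1.

## 5 Further Directions

Theorem 1 gives the worst case for each prefix, and individual sentences may be easier. Theorem 2 leaves open the graphs $H$ with a cut vertex. The proof in Case 6 fails for them, since a copy of $H$ can then be assembled from several frames without creating a cycle.

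The procedure of Lemma 1 comes from the minimax principle and uses exact conditional probabilities, so we have bounded only its number of queries. We do not know whether a polynomial-time algorithm can decide that every vertex lies in a triangle with $O(v^2\log\log v)$ noisy queries.
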